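# Log-Convex Relaxation Is Optimal to First Order for Proportional Fairness in Wireless Systems, Assuming the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

***Abstract*—Proportionally fair power control is a convex problem if the interference functions are log-convex. Adaptive receivers usually lack this property. We determine, to first order, how much an efficient algorithm then loses in the worst case. Consider any monotone, scale-invariant receiver with a fixed number of branches, and networks in which each interferer and the noise vary by at most a factor $D$ across the branches. Let $\delta$ be the logarithmic distance of the receiver from the log-convex functions on this range. The mean log-SINR can be maximized in polynomial time to within any constant larger than $\delta$. If the Unique Games Conjecture holds and P ≠ NP, this is optimal up to $o(\log D)$. For $N$-antenna MMSE receivers with interference-to-noise ratio at most $D$, we achieve a loss per link of $(1-1/N)\log D+1$ for proportional fairness and $\frac{N}{N+1}\log D+1$ for the sum rate. Under the same hypotheses, both coefficients are optimal. Under P ≠ NP alone, they cannot be lowered below $1/2-1/N$ and $N/(2N+2)$, respectively.**

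***Index Terms*—Beamforming, hardness of approximation, interference functions, log-convexity, Nash bargaining, power control, proportional fairness.**

## I. Introduction

Wireless links that share a channel must agree on their transmission powers. Nash bargaining [2] and proportional fairness [3] suggest maximizing the product of the signal-to-interference-plus-noise ratios (SINRs). Boche and Schubert [1] developed this approach for log-convex interference functions, for which the problem is convex in the logarithms of the powers.

One motivation for their axiomatic model was adaptive interference mitigation. However, antenna selection, interference cancellation, and optimum beamforming are generally not log-convex. One can replace such a receiver by a nearby log-convex function and accept the error. In this paper, we show that, under a standard complexity hypothesis, no polynomial-time method has an essentially better worst-case guarantee.

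We first introduce the models and then formulate the problem.

### A. Interference Functions and Proportional Fairness

Logarithms are natural, $x^+=\max(x,0)$, and $\mathbf 1$ is the all-ones vector. Inequalities, logarithms, and exponentials of vectors are componentwise. The semidefinite order is denoted by $\preceq$.

*Definition 1 ([1]):* An *interference function* is a map $\Phi:\mathbb R^r_+\to\mathbb R_+$ that is nondecreasing, satisfies $\Phi(\alpha q)=\alpha\Phi(q)$ for $\alpha\ge0$, and has $\Phi(\mathbf 1)>0$. It is *log-convex* if $f(y)=\log\Phi(e^y)$ is convex.

For every interference function, $f$ is nondecreasing and

$$f(y+c\mathbf 1)=f(y)+c,\qquad f(y)-f(y')\le\max_i\,(y_i-y'_i).\tag{1}$$

There are $K$ links with powers $p\in(0,1]^K$. Link $k$ experiences the interference plus noise $\mathcal I_k(p)$, and $\mathrm{SINR}_k=p_k/\mathcal I_k(p)$. We consider the logarithm of the Nash product and the sum rate, both per link:

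$$F_{\rm PF}(p)=\frac1K\sum_k\log \mathrm{SINR}_k,\qquad F_{\rm SR}(p)=\frac1K\sum_k\log(1+\mathrm{SINR}_k).$$

The *loss* of $p$ for an objective $F$ is $\sup F-F(p)$. For $F_{\rm PF}$, a loss $\delta$ means that the geometric mean of the SINRs falls short of the optimum by the factor $e^\delta$.

### B. Receiver Models

Throughout, $D$ is rational and $L=\log D\ge2$. Network data are rational.

In the *branch model*, each receiver has $r$ branches, such as antennas, beams, or base stations. They are combined by a fixed interference function $\Phi$:

$$\mathcal I_k(p)=\Phi(G_kp+n_k).\tag{2}$$

Here $G_k\ge0$ is an $r\times K$ matrix whose $k$th column is zero, and $n_k>0$ is the noise. The network has *spread at most $D$* if every $n_k$ and every column of every $G_k$ lies in the convex cone

$$\mathcal Q_D=\{q\ge0:\ \max_iq_i\le D\min_iq_i\}.$$

Thus $D$ limits how much any one disturbance differs between the branches. The overall levels of interference and noise are unrestricted.

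In the *array model*, each receiver has $N$ antennas and uses the linear minimum mean square error (MMSE) filter:

$$\mathcal I_k(p)=\frac1{h_k^*Z_k(p)^{-1}h_k},\qquad Z_k(p)=I+\sum_{l\ne k}p_lC_{kl}.\tag{3}$$

The direct channel $h_k\neq0$ is specified by $h_kh_k^*$. The interference covariances $C_{kl}\succeq0$ have rank at most one. The *interference-to-noise ratio (INR) is at most $D$* if $\sum_{l\ne k}C_{kl}\preceq DI$ for all $k$. The case $N=1$ is classical power control with linear interference.

*Remark 1:* Suppose that the individual power limits are replaced by $\|p\|_1\le K$. Truncating the powers at one lowers the $k$th term of either objective by at most $(\log p_k)^+\le p_k/e$. Hence all our bounds carry over, with a change of at most $1/e$. For $F_{\rm PF}$, this variant is an instance of the noise-free problem in [1], obtained by multiplying the noise by $\|p\|_1/K$.

### C. Problem Formulation and Contributions

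Log-convex problems can be treated by convex programming [1], [4], [5]. Boche, Naik, and Alpcan [6] characterized the utilities and interference functions that admit convex formulations of this kind. Outside this class, sum-rate power control is NP-hard [7], and so is proportionally fair transmit beamforming [8]; see the surveys [9], [10]. These results do not identify the smallest loss per link that can be guaranteed efficiently.

We address the following questions:

1. *Achievability:* What loss can be guaranteed in polynomial time, independently of $K$?
2. *Converse:* Can any polynomial-time algorithm do better?

Section II defines the distance $\delta(\Phi,D)$ of a receiver from log-convexity. Section III shows that any constant loss above $\delta(\Phi,D)$ is achievable for spread at most $D$. It also treats arrays with INR at most $D$ by means of a matrix inequality.

Section IV constructs hard networks that do not depend on the receiver. Section V deduces that the guarantees of Section III are optimal up to $o(\log D)$, for fixed $r$ or $N$. This assumes P ≠ NP and the Unique Games Conjecture (UGC) [11]. For arrays, weaker coefficients follow from P ≠ NP alone. To our knowledge, these thresholds have not been determined before.

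The converse builds on earlier work in complexity theory. Convex relaxations are known to be optimal under the UGC for vertex cover [12] and for broad classes of constraint satisfaction problems [13], [14]. Our sum-rate converse for $N=1$ is closely related to [12]. The construction adapts the subcube tests of Bansal and Khot [15] and Svensson [16], with the decoding argument of [17]. Lemma 4 is a negative-moment form of the "It Ain't Over Till It's Over" theorem [18]. Its proof reveals coordinates gradually, in the spirit of [19].

## II. Distance From Log-Convexity

*Definition 2:* The *defect* $\delta(\Phi,D)$ is the infimum of all $\delta$ for which some log-convex interference function $\Psi$ satisfies $\Psi\le\Phi\le e^\delta\Psi$ on $\mathcal Q_D$.

Log-convex interference functions are maxima of weighted geometric means [4]. This suggests the following choice of $\Psi$. With $w$ ranging over probability vectors, put

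$$f^*(w)=\max_{y\in[0,L]^r}\big(w^Ty-f(y)\big),\qquad \check f(y)=\max_w\big(w^Ty-f^*(w)\big).\tag{4}$$

Then $\check\Phi(q)=\sup_w e^{-f^*(w)}\prod_iq_i^{w_i}$ is a log-convex interference function. The logarithms of the positive vectors in $\mathcal Q_D$ form the set $\mathcal B=[0,L]^r+\mathbb R\mathbf 1$.

*Lemma 1:* We have $\check f\le f\le\check f+\delta(\Phi,D)$ on $\mathcal B$, and

$$\delta(\Phi,D)=\max_Y\big(f(\mathbb EY)-\mathbb Ef(Y)\big),\tag{5}$$

where $Y$ ranges over random vectors in $[0,L]^r$. In particular, $\delta(\Phi,D)\le L$.

*Proof:* Let $J$ denote the right side of (5). The maximum is attained by compactness. If $\Psi\le\Phi\le e^\delta\Psi$ as in Definition 2, then Jensen's inequality for $\log\Psi(e^y)$ gives $J\le\delta$.

Conversely, let $y\in\mathcal B$. The inequality $\check f(y)\le f(y)$ follows from (1) and (4). By the minimax theorem and (1),

$$\begin{aligned}\check f(y)&=\max_w\min_Y\big(w^T(y-\mathbb EY)+\mathbb Ef(Y)\big)\\&=\min_Y\big(\max_i(y_i-\mathbb EY_i)+\mathbb Ef(Y)\big)\ \ge\ f(y)-J.\end{aligned}$$

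Thus $\Psi=\check\Phi$ shows that $\delta(\Phi,D)\le J$. ■

*Example 1:* Let $\Phi(q)$ be the $j$th largest entry of $q$. On $\mathcal Q_D$, the geometric mean of the $j$ largest entries lies between $\Phi$ and $D^{1-1/j}\Phi$, and it is log-convex. Conversely, let $Y$ equal $L$ on a uniformly random $(j-1)$-subset of the first $j$ coordinates, and zero elsewhere. Then $f(Y)=0$ and $f(\mathbb EY)=(1-1/j)L$. Hence

$$\delta(\Phi,D)=(1-1/j)L.$$

The case $j=r$ is selection of the best branch.

*Example 2:* Cancelling the $j-1$ strongest components and adding the others gives a function within a factor $r$ of that in Example 1. Its defect is therefore within $\log r$ of $(1-1/j)L$. Likewise, optimum combining of uncorrelated branches, $\Phi(q)=(\sum_i1/q_i)^{-1}$, has a defect within $\log r$ of $(1-1/r)L$.

## III. Achievable Loss

### A. Power Control With Approximate Subgradients

Let $s=\log p$, and consider

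$$F(s)=\frac1K\sum_k\big(s_k-f_k(s)\big),\qquad s\in[-\ell,0]^K.\tag{6}$$

Assume that for every $s$ in this box we have vectors $a_k(s)\ge0$ with $\|a_k(s)\|_1\le1$ such that

$$f_k(s')\ge f_k(s)+a_k(s)^T(s'-s)-\delta\quad\text{for all }s'\in[-\ell,0]^K.\tag{7}$$

Put $\gamma(s)=K^{-1}\big(\mathbf 1-\sum_ka_k(s)\big)$. Start anywhere in the box, and let $s^{t+1}$ be the projection of $s^t+\frac\eta4\gamma(s^t)$ onto the box. The next lemma is the standard projected gradient estimate [20].

*Lemma 2:* If $n\ge4K\ell^2/\eta^2$, then one of $s^1,\dots,s^n$ has a value of at least $\max F-\delta-\eta$.

*Proof:* Let $s'$ be a maximizer. By (7), $F(s')\le F(s^t)+\gamma(s^t)^T(s'-s^t)+\delta$. Since $\|\gamma\|_2\le2$,

$$\|s^{t+1}-s'\|_2^2\le\|s^t-s'\|_2^2-\tfrac\eta2\gamma(s^t)^T(s'-s^t)+\tfrac{\eta^2}4 .$$

Summation shows that the average of $\gamma(s^t)^T(s'-s^t)$ is at most $2K\ell^2/(\eta n)+\eta/2\le\eta$. ■

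An $\ell_1$-error of $\eta/\ell$ in $a_k$ adds at most $\eta$ to $\delta$ in (7). So the iteration can be run with polynomially many bits.

### B. General Receivers

*Theorem 1:* Fix an interference function $\Phi$, a number $D$, and $\varepsilon>0$. For networks (2) with spread at most $D$, there is a polynomial-time algorithm whose loss for $F_{\rm PF}$ is at most $\delta(\Phi,D)+\varepsilon$.

*Proof:* Let $\eta>0$. Choose an integer $\ell$, polynomial in the input length, with $e^{-\ell}G_k\mathbf 1\le\eta n_k$ for all $k$. Raising all powers to at least $e^{-\ell}$ increases every branch power by at most the factor $1+\eta$. So restricting $s$ to $[-\ell,0]^K$ costs at most $\eta$.

Let $y_k(s)=\log(G_ke^s+n_k)\in\mathcal B$ and $f_k(s)=f(y_k(s))$. If $w$ attains the maximum defining $\check f(y)$ at $y\in\mathcal B$, then Lemma 1 gives

$$f(y')\ge f(y)+w^T(y'-y)-\delta(\Phi,D)\quad\text{for all }y'\in\mathcal B.\tag{8}$$

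Each component of $y_k(s)$ is convex, with a nonnegative gradient of $\ell_1$-norm at most one. Thus (7) holds with $a_k=\sum_iw_i\nabla y_{ki}(s)$.

Finally, store rational approximations of $w$ and $f$ on a fixed finite grid in $[0,L]^r$. By (1), a sufficiently fine table evaluates $f$ on $\mathcal B$ to within $\eta$ and provides (8) with an additional error $\eta$. Apply Lemma 2 and select the best iterate using the table. The loss is $\delta(\Phi,D)+O(\eta)$. ■

### C. Antenna Arrays

In (3), interference can arrive from arbitrarily many directions. The following inequality shows that only the dimension matters.

Let $C_0,\dots,C_K\succeq0$ be $n\times n$ matrices with positive definite sum, and let $Z(s)=\sum_le^{s_l}C_l$. For $s\in[-\ell,0]^{K+1}$, define

$$A_l=e^{s_l}Z(s)^{-1/2}C_lZ(s)^{-1/2},\qquad B=-\frac1\ell\sum_ls_lA_l .$$

Let $W$ be the positive semidefinite matrix of trace one that is closest to $-B$ in the Frobenius norm. Put $a_l=\operatorname{tr}(WA_l)$. Since $\sum_lA_l=I$, the $a_l$ form a probability vector.

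*Lemma 3:* Let $\kappa=1-1/n$. For all $s'\in[-\ell,0]^{K+1}$,

$$Z(s')\succeq\exp\big(a^T(s'-s)-\kappa\ell\big)\,Z(s).\tag{9}$$

*Proof:* Put $B'=-\ell^{-1}\sum_ls'_lA_l$, so that $0\preceq B'\preceq I$. Let $v$ be a unit vector and $P=vv^*$. By concavity of the logarithm,

$$\log\big(v^*Z(s)^{-1/2}Z(s')Z(s)^{-1/2}v\big)\ge\sum_l\operatorname{tr}(PA_l)(s'_l-s_l)=\ell\operatorname{tr}\big(P(B-B')\big).$$

Also $a^T(s'-s)=\ell\operatorname{tr}(W(B-B'))$. It therefore suffices to prove

$$\operatorname{tr}\big((W-P)B\big)+\operatorname{tr}\big((P-W)B'\big)\le\kappa.\tag{10}$$

This is trivial for $n=1$, so let $n\ge2$. Since $W$ is the projection of $-B$ onto a convex set containing $P$, the first term is at most $\operatorname{tr}(PW)-\operatorname{tr}W^2$.

The matrix $P-W$ has trace zero. It has at most one positive eigenvalue, because $P-W\preceq P$. Let $\lambda\ge0$ be its largest eigenvalue. The other eigenvalues add up to $-\lambda$, so $\|P-W\|_F^2\ge\lambda^2/\kappa$. Hence the second term in (10) is at most

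$$\lambda\le\frac{\kappa+\|P-W\|_F^2}2=\frac{\kappa+1+\operatorname{tr}W^2}2-\operatorname{tr}(PW).$$

The two bounds add up to $(\kappa+1-\operatorname{tr}W^2)/2$. This is at most $\kappa$, because $\operatorname{tr}W^2\ge1/n$. ■

*Theorem 2:* For networks (3) with INR at most $D$, there are algorithms with loss at most

$$\Big(1-\frac1N\Big)L+1\quad\text{for }F_{\rm PF},\qquad\quad\frac N{N+1}L+1\quad\text{for }F_{\rm SR}.$$

They run in polynomial time, even if $N$ and $D$ are part of the input and the $C_{kl}$ have arbitrary rank.

*Proof:* Raising all powers to at least $1/D$ adds at most $I$ to $Z_k$. It therefore at most halves each SINR. So restricting $s$ to $[-\ell,0]^K$, with a rational $\ell\in[L,L+\eta]$, costs at most $\log2$ in either objective.

Treat the noise as the term $C_0=I$ with $s_0=0$. The map $Z\mapsto1/(h^*Z^{-1}h)$ is monotone in the semidefinite order and homogeneous of degree one. Thus (9) gives (7) for $f_k(s)=\log\mathcal I_k(e^s)$, with $\delta=(1-1/N)\ell$.

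For the sum rate, write

$$1+\mathrm{SINR}_k=p_k\,\tilde h_k^*\tilde Z_k^{-1}\tilde h_k,\qquad \tilde Z_k=\begin{bmatrix}Z_k&0\\0&p_k\end{bmatrix},\quad\tilde h_k=\begin{bmatrix}h_k\\1\end{bmatrix}.$$

So $F_{\rm SR}$ also has the form (6), and Lemma 3 applies with $n=N+1$.

The objective values and the matrices in Lemma 3 can be computed to the required accuracy in polynomial time. Since $\log2<1$, Lemma 2 with a small constant $\eta$ completes the proof. ■

The iterates do not depend on the direct channels. These enter only in the selection of the best iterate.

## IV. Construction of Hard Networks

### A. Unique Games

A *unique game* is a bipartite multigraph with sides $\mathcal U,\mathcal V$ and a permutation $\pi_e$ of $\{1,\dots,R\}$ for each edge. A labeling $\sigma$ of the vertices *satisfies* $e=(u,v)$ if $\pi_e(\sigma(v))=\sigma(u)$. The *value* is the largest fraction of edges that a labeling satisfies. For $\zeta>0$, we distinguish three types of games.

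- *Type 0:* The value is at most $\zeta$.
- *Type 1:* The value is at least $1-\zeta$.
- *Type 1/2:* Some labeling satisfies all edges incident to a set $\mathcal U'\subseteq\mathcal U$, and these form a fraction of at least $1/2-\zeta$ of all edges.

The UGC [11] asserts that for every $\zeta>0$ there is an $R$ for which distinguishing type 1 from type 0 is NP-hard. The same statement for type 1/2 and type 0 is a theorem of Bhangale and Khot [21], based on the 2-to-2 Games Theorem [22].

### B. Averages Over Random Subcubes

Let $\mu$ be a probability measure with full support on a finite set $\Omega$. A function $g$ on $(\Omega^R,\mu^R)$ has an orthogonal decomposition $g=\sum_Ag^A$, indexed by sets of coordinates, such that

$$g_T:=\mathbb E[g\mid x_T]=\sum_{A\subseteq T}g^A$$

for every set $T$ of coordinates [23, Ch. 8]. The low-degree influence of coordinate $j$ is

$$\mathrm{Inf}_j^d(g)=\sum_{A\ni j,\ |A|\le d}\|g^A\|_2^2 .$$

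It is convex in $g$. If $|g|\le1$, then each of these influences is at most one, and their sum is at most $d$.

*Lemma 4:* Fix $\mu$ and $c,\epsilon\in(0,1)$. There are $d$ and $\tau>0$, independent of $R$, with the following property. Let $g:\Omega^R\to[c,1]$ satisfy $\mathrm{Inf}_j^d(g)\le\tau$ for all $j$. If $x\sim\mu^R$, and $T$ contains each coordinate independently with probability $1-\epsilon$, then

$$\mathbb E\big[g_T(x)^{-\epsilon/2}\big]\le\frac1{\mathbb Eg}+1 .$$

*Proof:* See the Appendix. ■

### C. The Reduction

Let $M\ge2$. Given nonnegative $K\times K$ coupling matrices $V_1,\dots,V_r$, define

$$b_{ki}=\log\big(e^{-M}+[V_ip]_k\big),\qquad z_{ki}=\log p_k-b_{ki}.\tag{11}$$

Thus $z_k\in\mathbb R^r$ lists the log-SINRs of the branches of link $k$. For a function $H:\mathbb R^r\to\mathbb R$, put

$$\mathrm{opt}(H)=\sup_{p\in(0,1]^K}\frac1K\sum_kH(z_k).$$

*Theorem 3:* Let $(X_0,\dots,X_r)$ be a random vector in $[-M,0]^{r+1}$ with finite support, rational probabilities, and identical marginals. Put

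$$\beta=2\sqrt{M\log(r(M+1))}+5 .$$

There is a $\zeta>0$ such that, for each fixed $R$, a unique game can be mapped in polynomial time to matrices $V_1,\dots,V_r$ with the following properties.

The matrices are rational and row stochastic. They have zero diagonals and pairwise disjoint supports. Moreover, let $H$ be nondecreasing and 1-Lipschitz in the maximum norm, and let

$$H_1=\mathbb EH(X_0-X_1,\dots,X_0-X_r),\qquad H_0=\mathbb EH(X_0\mathbf 1).$$

Then

$$\begin{aligned}\mathrm{opt}(H)&\le H(0)+\beta&&\text{for type }0,\\ \mathrm{opt}(H)&\ge H_1-\beta&&\text{for type }1,\\ \mathrm{opt}(H)&\ge\tfrac12(H_0+H_1)-\beta&&\text{for type }1/2.\end{aligned}$$

*Proof:* Let $\mu$ be the common marginal, with support $\Omega$, and put $\Lambda=\log(r(M+1))$. We choose a rational $\epsilon\in(0,1)$ with

$$\epsilon M\le2\sqrt{M\Lambda},\qquad\min(M,2\Lambda/\epsilon)\le2\sqrt{M\Lambda}.\tag{12}$$

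If $\Lambda\le M/4$, any rational $\epsilon\in[\sqrt{\Lambda/M},2\sqrt{\Lambda/M})$ will do. Otherwise take $\epsilon=1/2$. Let $d,\tau$ be given by Lemma 4 for $c=e^{-M}$. Fix an integer $\nu\ge r^2e^{2M}$, and choose $\zeta$ so small that

$$\zeta M(1+e^M)\le1,\qquad 4\zeta dM(M+2)\le\tau^2.\tag{13}$$

*1) The links:* Draw the following objects independently:

- a uniformly random edge $e=(u,v)$;
- a set $T\subseteq\{1,\dots,R\}$ containing each element independently with probability $1-\epsilon$;
- vectors $x^0,\dots,x^r\in\Omega^R$ whose coordinates are $R$ independent copies of $(X_0,\dots,X_r)$;
- a uniformly random ordered partition $(\{j\},J_1,\dots,J_r)$ of $\{1,\dots,r\nu+1\}$ with $|J_i|=\nu$.

For each outcome, create a number of links proportional to its probability. The probabilities are rational, so $K$ can be taken to be a constant times the number of edges. Averages over links are now expectations.

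Write $(x\circ\pi)_a=x_{\pi(a)}$. The transmitter of the link described above belongs to the *class* $(v,x^0\circ\pi_e,j)$. Let $\bar p(v,x,j)$ be the mean power in a class. Let $\bar p_v(x)$ be its average over $j$, which is also the mean power over the union of these classes.

The coupling matrices are defined by

$$[V_ip]_k=\mathbb E\,\bar p(v',x'\circ\pi_{e'},j').\tag{14}$$

Here $e'=(u,v')$ is a uniformly random edge at $u$, the vector $x'$ has law $\mu^R$ conditioned on $x'_T=x^i_T$, and $j'$ is uniform on $J_i$. These matrices are rational and row stochastic. Since $\{j\},J_1,\dots,J_r$ are disjoint, the diagonals vanish and the supports are disjoint.

*2) Games of type 1 or 1/2:* Let $\sigma$ be the labeling promised by the type. Give every transmitter in class $(v,x,j)$ the power $\exp(x_{\sigma(v)})$. Conditionally on any edge, $\log p_k$ has law $\mu$, and $b_{ki}\le\log2$. So the conditional mean of $H(z_k)$ is at least $H_0-\log2$.

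Call $e=(u,v)$ *good* if it is satisfied and at most a fraction $e^{-M}$ of the edges at $u$ is violated. Consider a link on a good edge, and put $\xi_i=x^i_{\sigma(u)}$. Then $\log p_k=\xi_0$. If $\sigma(u)\in T$, then (14) gives

$$e^{b_{ki}}\le e^{-M}+e^{\xi_i}+e^{-M}\le3e^{\xi_i}.$$

If $\sigma(u)\notin T$, we still have $b_{ki}\le\xi_i+M+\log2$. Hence the conditional mean of $H(z_k)$ on a good edge is at least $H_1-\epsilon M-\log3$.

By Markov's inequality, the fraction of good edges is at least $1-\zeta(1+e^M)$ for type 1. It is at least $1/2-\zeta$ for type 1/2. Since $0\le H_1-H_0\le M$, both lower bounds follow from (12) and (13).

*3) Games of type 0:* Fix any $p$. Define $\tilde b_{ki}$ like $b_{ki}$, but with $j'$ in (14) uniform on all indices. Each $J_i$ is a uniformly random $\nu$-subset, independent of $(e,T,x^0,\dots,x^r)$. The mean of such a sample of numbers in $[0,1]$ has standard deviation at most $\nu^{-1/2}$. Consequently,

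$$\mathbb E\max_i|b_{ki}-\tilde b_{ki}|\le re^M\nu^{-1/2}\le1.\tag{15}$$

Let $s_v(x)=\log\max(\bar p_v(x),e^{-M})\in[-M,0]$. For $u\in\mathcal U$, consider a random edge $(u,v)$ at $u$ and an independent $x\sim\mu^R$. Let $m_u$ be the largest integer $m$ with $\Pr[s_v(x)\ge m]\ge1/M$. Then $-M-1\le m_u\le0$, and maximality implies

$$\mathbb E\,(s_v(x)-m_u)^+\le1+M\cdot\frac1M=2.\tag{16}$$

For integers $m\in[-M-1,0]$, define

$$g_{v,m}(x)=\min\big(1,e^{s_v(x)-m}\big),\qquad g_u(x)=\mathbb E_{e=(u,v)}\,g_{v,m_u}(x\circ\pi_e).$$

These functions take values in $[e^{-M},1]$, and $\mathbb Eg_u\ge1/M$. Since $e^{-M}+\bar p_v\ge e^mg_{v,m}$, we have $\tilde b_{ki}\ge m_u+\log(g_u)_T(x^i)$. With $x=x^0\circ\pi_e$, it follows that

$$\max_iz_{ki}^+\le\Big(\log\frac{p_k}{\bar p_v(x)}\Big)^++(s_v(x)-m_u)^++\max_i|b_{ki}-\tilde b_{ki}|+\max_i\log\frac1{(g_u)_T(x^i)}.\tag{17}$$

The first term has mean at most one, because $p_k/\bar p_v(x)$ has mean one. The next two are bounded by (16) and (15). It remains to bound the last term, which never exceeds $M$.

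Call $u$ *exceptional* if $\mathrm{Inf}_a^d(g_u)>\tau$ for some coordinate $a$. Let $\rho$ be the fraction of edges at exceptional vertices. Label each exceptional $u$ by such an $a$. By convexity of influences, at least a fraction $\tau/2$ of the edges $e=(u,v)$ at $u$ satisfy

$$\mathrm{Inf}^d_{\pi_e^{-1}(a)}(g_{v,m_u})\ge\tau/2 .$$

For each $v$, list the coordinates whose low-degree influence on some $g_{v,m}$ is at least $\tau/2$. The list has at most $2d(M+2)/\tau$ entries. Label $v$ by a random entry, and choose all remaining labels arbitrarily. The expected fraction of satisfied edges is at least $\rho\tau^2/(4d(M+2))$. This is at most $\zeta$, so (13) gives $\rho\le1/M$. Exceptional vertices therefore contribute at most one to the mean of the last term in (17).

If $u$ is not exceptional, then Jensen's inequality and Lemma 4 give

$$\mathbb E\max_i\log\frac1{(g_u)_T(x^i)}\le\frac2\epsilon\log\sum_{i=1}^r\mathbb E\big[(g_u)_T(x^i)^{-\epsilon/2}\big]\le\frac{2\Lambda}\epsilon .$$

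By (12), the mean of (17) is at most $2\sqrt{M\Lambda}+5=\beta$. The proof is completed by $H(z_k)\le H(0)+\max_iz_{ki}^+$. ■

## V. Optimality of the Guarantees

In this section, $C$ denotes an absolute constant. It does not depend on $\Phi$, $r$, $N$, or $D$.

### A. General Receivers

Theorem 3 requires identical marginals, whereas the maximizer in (5) need not have any symmetry. Scale invariance closes this gap: we may add a common random offset to all branches.

*Theorem 4:* Assume the UGC and P ≠ NP. Let $\Phi$ be any interference function of $r$ variables. For networks (2) with spread at most $D$, no polynomial-time algorithm guarantees a loss for $F_{\rm PF}$ smaller than

$$\delta(\Phi,D)-C\,L^{2/3}\big(\log(rL)\big)^{1/3}.$$

*Proof:* Put $\lambda=\log(rL)$. Since $\delta(\Phi,D)\le L$, we may assume $\lambda\le L$. Let

$$L_1=\lceil L\rceil,\qquad M=\lceil L^{4/3}\lambda^{-1/3}\rceil+2L_1 .$$

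Let $Y$ attain (5), and let $y=\mathbb EY$. Put $U_0=0$ and $U_i=Y_i-y_i$. Each $U_i$ has mean zero and lies in $[-L_1,L_1]$. If $\Gamma$ is independent and uniform on $[0,M]$, then

$$\Pr[\Gamma+U_i<t]=\frac{\mathbb E(t-U_i)}M=\frac tM\qquad\text{for }L_1\le t\le M-L_1.\tag{18}$$

Define $\chi(t)=-L_1$ for $t<L_1$, and $\chi(t)=\min(\lfloor t\rfloor,M-L_1)$ otherwise. Put $X_i=\chi(\Gamma+U_i)$. By (18), all $X_i$ have the same finitely supported law, with rational probabilities. Moreover,

$$X_i\le\Gamma+U_i,\qquad\mathbb EX_0\ge\mathbb E\Gamma-1-2L_1^2/M.\tag{19}$$

In the second inequality, the intervals $[0,L_1]$ and $[M-L_1,M]$ contribute $3L_1^2/(2M)$ and $L_1^2/(2M)$, and rounding contributes at most one.

Let $S$ be the $r\times r$ matrix with ones on the diagonal and $1/D$ elsewhere. It maps $\mathbb R_+^r$ into $\mathcal Q_D$. We have $Sq\ge q$ for all $q\ge0$, and $Sq\le rq$ on $\mathcal Q_D$. Define

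$$H(z)=-\log\Phi(Se^{y-z}).$$

This function is nondecreasing and 1-Lipschitz, and $H(0)\le-f(y)$. By (19),

$$H_1=\mathbb E\big[X_0-\log\Phi\big(Se^{y+(X_1,\dots,X_r)}\big)\big]\ge-\mathbb Ef(Y)-\log r-1-2L_1^2/M .$$

Hence

$$H_1-H(0)\ge\delta(\Phi,D)-\log r-1-2L_1^2/M.\tag{20}$$

The joint laws with the given marginals form a rational polytope, on which $H_1$ is linear. Passing to a maximizing vertex makes the joint probabilities rational and preserves (20). Subtracting $M-L_1$ from every $X_i$ moves the values into $[-M,0]$ and leaves $H_1$ unchanged.

Now apply Theorem 3, and consider the network

$$\mathcal I_k(p)=\Phi\big(Se^{y+b_k}\big).$$

By (11), it has the form (2), with spread at most $D$, and $\log\mathrm{SINR}_k=H(z_k)$. Replacing the constants $e^{y_i}$ and $e^{-M}$ by nearby rationals preserves the spread and changes each $\log\mathrm{SINR}_k$ by at most one.

The optima for games of type 1 and type 0 are therefore separated by a fixed interval of length at least

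$$\delta(\Phi,D)-2\beta-2L_1^2/M-\log r-3 .$$

By the choice of $M$, each subtracted term is $O(L^{2/3}\lambda^{1/3})$. The objective can be evaluated to within one by a finite table, as in Theorem 1. So, for sufficiently large $C$, an algorithm with a smaller loss than stated would distinguish the two types. ■

*Corollary 1:* Assume the UGC and P ≠ NP, and fix $r$. For networks (2) with spread at most $D$, the infimum of the losses for $F_{\rm PF}$ that can be guaranteed in polynomial time is

$$\delta(\Phi,D)+o(\log D)\qquad\text{as }D\to\infty,$$

uniformly over all interference functions $\Phi$ of $r$ variables.

*Proof:* Combine Theorems 1 and 4. ■

### B. Antenna Arrays

*Theorem 5:* Consider networks (3) with $N$ antennas and INR at most $D$. No polynomial-time algorithm guarantees a loss smaller than

$$\kappa L-C\sqrt{L\log(NL)},$$

where $\kappa$ depends on the objective and on the hypothesis as follows.

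| Objective | UGC and P ≠ NP | P ≠ NP only |
|---|---|---|
| $F_{\rm PF}$ | $1-1/N$ | $1/2-1/N$ |
| $F_{\rm SR}$ | $N/(N+1)$ | $N/(2N+2)$ |

*Proof:* We may assume $\log(NL)\le L$, since otherwise the bound is not positive. Apply Theorem 3 with $r=N$ and $M=L$. Put

$$C_{kl}=D\operatorname{diag}\big([V_1]_{kl},\dots,[V_N]_{kl}\big),\qquad h_k=\sqrt D\,\mathbf 1 .$$

The supports of the $V_i$ are disjoint, so $C_{kl}$ has rank at most one. Also $\sum_lC_{kl}=DI$, and $\mathrm{SINR}_k=\sum_ie^{z_{ki}}$.

For $F_{\rm PF}$, take $H(z)=\log\sum_ie^{z_i}$. Let one of $X_1,\dots,X_N$, chosen uniformly, equal $-L$, and let the others be zero. Put $X_0=X_1$. Then

$$H(0)=\log N,\qquad H_1\ge(1-1/N)L,\qquad H_0\ge-L/N .$$

For $F_{\rm SR}$, take $H(z)=\log(1+\sum_ie^{z_i})$. Let one of $X_0,\dots,X_N$, chosen uniformly, equal $-L$, and let the others be zero. Then

$$H(0)=\log(N+1),\qquad H_1\ge\frac N{N+1}L,\qquad H_0\ge0 .$$

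Use games of type 1 for the first hypothesis and games of type 1/2 for the second. In each case, their optima are separated from those for type 0 by at least $\kappa L-2\beta-\log(N+1)$. The subtracted terms are $O(\sqrt{L\log(NL)})$. Evaluating the output of a better algorithm would thus distinguish the types. ■

*Remark 2:* Full power gives $z_{ki}=-\log(1+1/D)$ in these networks. Under the UGC, it is therefore hard to improve on full power by more than $O(\sqrt{L\log(NL)})$ per link. This holds even when the geometric mean of the SINRs can be raised by the factor $D^{1-1/N-o(1)}$.

## VI. Conclusion

Log-convexity makes proportional fairness a convex problem. We have shown that the distance from log-convexity governs the remaining cases. For any receiver with a fixed number of branches, and networks of spread at most $D$, this distance is the best loss that can be guaranteed in polynomial time, up to $o(\log D)$. For $N$-antenna MMSE receivers with INR at most $D$, the best approximation factor for the geometric mean of the SINRs is $D^{1-1/N+o(1)}$. Both sharp converses assume the UGC and P ≠ NP.

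The results concern arbitrary gains and do not cover networks restricted by geometric path loss. Theorem 4 is also uninformative when the defect is smaller than its error term. The exact second-order behavior remains open.

## Appendix: Proof of Lemma 4

For $0\le t\le1-\epsilon$, let $T$ contain each coordinate independently with probability $t$. Define

$$\alpha(t)=\frac{1-t}{1+t},\qquad\Theta(t)=\mathbb E\big[g_T^{-\alpha(t)}\big].$$

We have $\Theta(0)=1/\mathbb Eg$ and $\alpha(1-\epsilon)\ge\epsilon/2$. Since $g\le1$, it suffices to show that $\Theta'\le1$.

For $j\notin T$, put $\Delta_j=g_{T\cup\{j\}}-g_T$ and $\eta_j=\Delta_j/g_T$. Then $1+\eta_j\in[c,1/c]$. Also $\mathbb E_j\eta_j=0$, where $\mathbb E_j$ averages over $x_j$. Differentiating the exponent and the law of $T$ gives

$$\Theta'=\mathbb E\Big[g_T^{-\alpha}\Big(\alpha'\log\frac1{g_T}+\frac1{1-t}\sum_{j\notin T}\mathbb E_j\big[(1+\eta_j)^{-\alpha}-1\big]\Big)\Big].\tag{21}$$

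By Taylor's theorem, there is a constant $C_c$ such that

$$(1+\eta)^{-\alpha}-1+\alpha\eta\le\alpha(\alpha+1)\big[(1+\eta)\log(1+\eta)-\eta\big]+C_c|\eta|^3\tag{22}$$

for all $\alpha\in[0,1]$ and $1+\eta\in[c,1/c]$.

Given $T$ and $x_T$, the function $g/g_T$ is a probability density with respect to the product measure on the remaining coordinates. It is bounded by $1/g_T$, and its marginal densities are $1+\eta_j$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Thus

$$\sum_{j\notin T}\mathbb E_j\big[(1+\eta_j)\log(1+\eta_j)\big]\le\log\frac1{g_T}.\tag{23}$$

Insert (22) and (23) into (21). The logarithmic terms cancel, because $\alpha'+\alpha(\alpha+1)/(1-t)=0$. We obtain

$$\Theta'\le\frac{C_c}{\epsilon c^4}\,\mathbb E\sum_{j\notin T}|\Delta_j|^3.\tag{24}$$

The increment $\Delta_j$ is the sum of the $g^A$ with $j\in A\subseteq T\cup\{j\}$. Split it as $\Delta_j^{\rm lo}+\Delta_j^{\rm hi}$ according to whether $|A|\le d$ or $|A|>d$. Since $|\Delta_j|\le1$,

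$$|\Delta_j|^3\le4|\Delta_j^{\rm hi}|^2+8|\Delta_j^{\rm lo}|^3 .$$

By orthogonality,

$$\mathbb E\sum_{j\notin T}|\Delta_j^{\rm hi}|^2=\sum_{|A|>d}|A|(1-t)t^{|A|-1}\|g^A\|_2^2\le\sup_{n>d}\,n(1-\epsilon)^{n-1}.\tag{25}$$

Hypercontractivity [23, Ch. 10] provides a constant $B_\mu$ such that $\|h\|_3\le B_\mu^d\|h\|_2$ for every $h$ whose components $h^A$ vanish for $|A|>d$. For each $T$, we have $\|\Delta_j^{\rm lo}\|_2^2\le\mathrm{Inf}_j^d(g)$. Hence

$$\mathbb E\sum_{j\notin T}|\Delta_j^{\rm lo}|^3\le B_\mu^{3d}\sum_j\mathrm{Inf}_j^d(g)^{3/2}\le B_\mu^{3d}\,d\sqrt\tau.\tag{26}$$

First choose $d$ to make (25) small, and then $\tau$ to make (26) small. The right side of (24) is then at most one, for all $R$ and $t$. ■

## References

[1] H. Boche and M. Schubert, "Nash bargaining and proportional fairness for wireless systems," *IEEE/ACM Trans. Netw.*, vol. 17, no. 5, 2009.

[2] J. F. Nash, "The bargaining problem," *Econometrica*, vol. 18, pp. 155–162, 1950.

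[3] F. Kelly, A. Maulloo, and D. Tan, "Rate control for communication networks: Shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, vol. 49, no. 3, pp. 237–252, 1998.

[4] H. Boche and M. Schubert, "A calculus for log-convex interference functions," *IEEE Trans. Inf. Theory*, vol. 54, no. 12, pp. 5469–5490, 2008.

[5] M. Chiang, C. W. Tan, D. Palomar, D. O'Neill, and D. Julian, "Power control by geometric programming," *IEEE Trans. Wireless Commun.*, vol. 6, no. 7, pp. 2640–2651, 2007.

[6] H. Boche, S. Naik, and T. Alpcan, "Characterization of convex and concave resource allocation problems in interference coupled wireless systems," *IEEE Trans. Signal Process.*, vol. 59, no. 5, 2011.

[7] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, pp. 57–73, 2008.

[8] Y.-F. Liu, Y.-H. Dai, and Z.-Q. Luo, "Coordinated beamforming for MISO interference channel: Complexity analysis and efficient algorithms," *IEEE Trans. Signal Process.*, vol. 59, no. 3, pp. 1142–1157, 2011.

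[9] M. Hong and Z.-Q. Luo, "Signal processing and optimal resource allocation for the interference channel," arXiv:1206.5144, 2012.

[10] Y.-F. Liu, T.-H. Chang, M. Hong, Z. Wu, A. M.-C. So, E. A. Jorswieck, and W. Yu, "A survey of recent advances in optimization methods for wireless communications," arXiv:2401.12025, 2024.

[11] S. Khot, "On the power of unique 2-prover 1-round games," in *Proc. ACM STOC*, 2002.

[12] S. Khot and O. Regev, "Vertex cover might be hard to approximate to within 2−ε," *J. Comput. Syst. Sci.*, vol. 74, no. 3, pp. 335–349, 2008.

[13] P. Raghavendra, "Optimal algorithms and inapproximability results for every CSP?" in *Proc. ACM STOC*, 2008.

[14] A. Kumar, R. Manokaran, M. Tulsiani, and N. K. Vishnoi, "On LP-based approximability for strict CSPs," in *Proc. ACM-SIAM SODA*, 2011.

[15] N. Bansal and S. Khot, "Optimal long code test with one free bit," in *Proc. IEEE FOCS*, 2009.

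[16] O. Svensson, "Hardness of vertex deletion and project scheduling," *Theory Comput.*, vol. 9, pp. 759–781, 2013.

[17] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?" *SIAM J. Comput.*, vol. 37, no. 1, pp. 319–357, 2007.

[18] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Ann. Math.*, vol. 171, no. 1, pp. 295–341, 2010.

[19] R. Eldan, A. Wigderson, and P. Wu, "An optimal 'it ain't over till it's over' theorem," in *Proc. ACM STOC*, 2023.

[20] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[21] A. Bhangale and S. Khot, "UG-hardness to NP-hardness by losing half," in *Proc. Computational Complexity Conf.*, 2019.

[22] S. Khot, D. Minzer, and M. Safra, "Pseudorandom sets in Grassmann graph have near-perfect expansion," in *Proc. IEEE FOCS*, 2018.

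[23] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge, U.K.: Cambridge Univ. Press, 2014.
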